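# Stepping Backward Once: A Short Convergence Proof for UAsyncFL

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous federated learning (FL) lets clients and a server advance on separate clocks. UAsyncFL connects these clocks through two memory pools, and its main theorem bounds the smallest squared gradient norm by four terms. We show that this theorem is false as printed, even for identical clients with exact communication, so it cannot be proved at full strength. With the printed constants, the inequality holds for all client step sizes exactly when $L_\theta A\le 1$, and there it has a two-line proof. We then prove a corrected theorem for all step sizes and time-varying momentum. It keeps the four terms with corrected constants, gains a factor $1/T$ in the first, and adds a squared bias term that cannot be removed. The proof applies the descent inequality once forward and once backward, and ends with a scalar induction.

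## 1 Introduction

In FL, a server builds a model from updates that clients compute on their own data. UAsyncFL (Anonymous, 2026; henceforth [S]) passes these updates through a client pool and a server pool. Clients add a Jacobian-vector correction to their gradient steps, and the server adds momentum. The main guarantee, Theorem 1 of [S], is restated there as Theorem 2 and derived over several pages.

However, that derivation loses factors of the number of clients and exchanges two different step-size constants. The resulting statement fails on a one-dimensional convex loss. *A simpler proof must therefore settle two questions: how much of the printed statement is true, and what replaces the rest?*

Our replacement rests on one observation. Smoothness at the current iterate bounds the objective at the previous iterate as well as at the next. A weighted sum of these two bounds cancels the momentum. Hence, while gradients are large, the expected objective falls by a fixed amount in every round, which cannot continue for long.

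**Contributions:**

- We prove a corrected convergence theorem without an auxiliary sequence, a Lyapunov function or a step-size restriction (Theorem 1).
- We give a two-line proof of the printed inequality, for the printed constants when $L_\theta A\le1$ and for the corrected constants without that restriction (Proposition 1).
- We show that the restriction is sharp, and that the printed theorem fails under its own recommended schedule (Proposition 2).

## 2 Related Work

We know of no other analysis of UAsyncFL. Its server runs a perturbed form of the heavy-ball method (Polyak, 1964), so we group earlier proofs by their treatment of momentum and perturbations.

**Auxiliary sequences.** Ghadimi et al. (2015) shift the iterates so that they follow a gradient recursion. Yang et al. (2016, Thm. 3) carry this to the nonconvex stochastic case. They need one lemma for descent of the shifted sequence, another for its distance to the true sequence, and a step-size restriction. The convex analyses in both papers compare $\langle\nabla f(\theta_t),\theta_t-\theta_{t-1}\rangle$ with $f(\theta_t)-f(\theta_{t-1})$. Our backward step is the smooth counterpart of that comparison.

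**Unrolled momentum.** Défossez et al. (2020, App. B) expand the momentum over past gradients. The closest argument to ours is that of Zhang et al. (2026, Lem. 4), who bound successive objective differences by geometric sums over the whole history. We study the same differences but keep only a one-step relation between them.

**Bias and moving objectives.** We handle bias as Ajalloeian & Stich (2020) do. They also show that a squared bias floor is unavoidable, and use the Huber loss in a counterexample. Li & Wai (2024) analyze objectives that are Lipschitz in a second, moving argument, which leaves a residual like our term (II).

In summary, the earlier momentum proofs either introduce a second sequence or sum over the history, and ours does neither. They do allow unbounded gradient noise, whereas we retain the bounded gradients of [S].

## 3 Pool-Based Asynchronous FL

**Notations:** There are $K$ clients, $E$ local steps and $T\ge1$ server rounds. We write $\mathbb E_{\mathbb P}$ for the uniform client average and $\mathbb E$ for full expectation. The vectors $\theta_t,s_t,c_t\in\mathbb R^d$ are the server model, the server pool (of size one, as in [S]) and the mean of the client pool. For any sequence, $\Delta x_t=x_t-x_{t-1}$. The start is deterministic, with $\theta_{-1}=\theta_0$ and $s_{-2}=s_{-1}=s_0$. For a server objective $f$ with infimum $f^*$, put

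$$f_t=f(\theta_t,s_{t-1}),\qquad \nabla_t=\nabla_\theta f(\theta_t,s_{t-1}),\qquad F=f_0-f^*.$$

**Client and server updates.** We use the updates of [S, Sec. 4]. In round $t=0,\dots,T-1$, client $i$ starts from $x_{t,i,0}=s_t$, and for $j=1,\dots,E$,

$$x_{t,i,j}=x_{t,i,j-1}-\eta_j\,g_{t,i,j}-\beta_{t,i,j}\,J_{t,i,j}\,\Delta s_t. \tag{Client Update}$$

The server then sets

$$\theta_{t+1}=c_t+\alpha_t\,(c_t-s_{t-1}). \tag{Server Update}$$

Here $g_{t,i,j}$ is a stochastic gradient and $J_{t,i,j}$ is the Jacobian in the client correction. All step sizes are deterministic and nonnegative, and $\alpha_t\in[0,\alpha]$. Set

$$h=\sum_{j=1}^E\eta_j>0,\qquad g_t=\frac1h\sum_{j=1}^E\eta_j\,\mathbb E_{\mathbb P}[g_{t,i,j}].$$

**Assumption 1 (Clients).** *Almost surely, $\|g_{t,i,j}\|\le g_M$, $\|J_{t,i,j}\|_{\rm op}\le\rho_{\max}$, $\rho_{\max}\sum_j\beta_{t,i,j}\le\kappa$, and*

$$\big\|\mathbb E[g_t\mid\theta_t,s_{t-1}]-\nabla_t\big\|\le\zeta .$$

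**Assumption 2 (Server).** *We have $f^*>-\infty$, and there are $L_\theta>0$ and $L_\epsilon,L_s\ge0$ such that, for all arguments,*

$$f(\theta',s')\le f(\theta,s)+\langle\nabla_\theta f(\theta,s),\theta'-\theta\rangle+\tfrac{L_\theta}{2}\|\theta'-\theta\|^2+L_\epsilon\|s'-s\|+\tfrac{L_s}{2}\|s'-s\|^2 .$$

**Assumption 3 (Pools).** *We have $s_t=\theta_t+\epsilon_t$ and $c_t=\mathbb E_{\mathbb P}[x_{t,i,E}]+\epsilon'_t$, where almost surely $\|\epsilon_t\|,\|\epsilon'_t\|\le e$ and $\|\Delta\epsilon_t\|\le\delta$.*

These are the hypotheses used in the proof in [S], with $e=\epsilon_B/K$, $\delta=\Delta_{\epsilon_B}/K$ and $L_\epsilon=L_{\epsilon_B}$. That proof takes $\zeta=0$, through a condition it calls "A. 2(v)" but does not list. Assumption 2 is its descent inequality (A47) combined with its Lipschitz bound in the pool error.

## 4 UAsyncFL: A Corrected Guarantee

Let $\omega=2e+(\alpha+\kappa)\delta$. Theorem 1 of [S] asserts that

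$$\min_{0\le t\le T}\mathbb E\|\nabla_t\|^2\le\frac{2F}{A}+2L_\epsilon B+2(L_\theta+L_s)AB^2+\mathcal O(\delta) \tag{P}$$

when $(A,B)$ are the printed constants

$$A_0=\frac1{(1-\alpha)K-\kappa}>0,\qquad B_0=\omega+\frac{h\,g_M}{K}.$$

### 4.1 Analysis

We ask (i) what bound the algorithm satisfies in general, and (ii) when (P) itself holds. With $q=\alpha+(1+\alpha)\kappa$, the corrected constants and the bias are

$$A=h,\qquad B=(1+\alpha)\Big(g_M+\frac\omega h\Big)\sum_{k=0}^{T-1}q^k,\qquad b=\zeta+\frac\omega h+\kappa B. \tag{1}$$

When $q<1$, the sum is at most $1/(1-q)$.

**Theorem 1.** *Under Assumptions 1–3, with the constants (1),*

$$\min_{0\le t<T}\mathbb E\|\nabla_t\|^2\le
\underbrace{\frac{2F}{AT}}_{\text{(I) Optimization}}
+\underbrace{2L_\epsilon B}_{\text{(II) Comm. bias}}
+\underbrace{(L_\theta+L_s)AB^2}_{\text{(III) Curvature}}
+\underbrace{\frac{\delta}{A}\big(2L_\epsilon+2L_sAB+L_s\delta\big)}_{\text{(IV) Residual}}
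+\underbrace{b^2}_{\text{(V) Floor}}. \tag{2}$$

**Proposition 1 (The printed inequality).** *Under Assumption 2, (P) holds without its $\mathcal O(\delta)$ term for all $A>0$ and $B\ge0$ such that*

$$L_\theta A\le1\qquad\text{or}\qquad\|\nabla_0\|\le2\sqrt2\,B.$$

*In particular, it holds for $(A_0,B_0)$ when $L_\theta A_0\le1$. It also holds for the constants (1) under Assumption 1 with $\zeta=0$.*

Proposition 1 is proved at $t=0$, so in these cases (P) says nothing about training. The factor $1/T$ in Theorem 1 is what gives a rate.

**Corollary 1 (Convergence rate).** *Let $f(\theta,s)=\mathbb E_{\mathbb P}[\ell_i(\theta)]$ be bounded below, with each $\ell_i$ being $L$-smooth. Let $g_{t,i,j}$ be unbiased for $\nabla\ell_i(x_{t,i,j-1})$ given the past. Suppose the bounds $g_M$, $\rho_{\max}$ and $e$ hold. Fix $\alpha<1$, and take $\beta_{t,i,j}=\eta_j$ and $h=T^{-1/2}$. Then, as $T\to\infty$,*

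$$\min_{0\le t<T}\mathbb E\|\nabla_t\|^2=\mathcal O\big(T^{-1/2}+Te^2\big),$$

*with a constant depending only on $F,L,g_M,\rho_{\max}$ and $\alpha$.*

All proofs are in Appendix A.

## 5 Counterexamples

**Design.** Let $H$ be the Huber loss: $H(x)=x^2/2$ for $|x|\le1$, and $H(x)=|x|-1/2$ otherwise. Give the server and every client the loss $L\,H(\theta)$, with exact gradients and exact pools. Then $J=0$, $e=\delta=0$ and $g_M=L_\theta=L$. The bound $\rho_{\max}=1/2$ and any $L_\epsilon,L_s\in[0,1]$ are admissible.

In the runs below, each local gradient equals the current server gradient. Thus $\zeta=0$, and there is no staleness, churn or heterogeneity.

### 5.1 Results and Discussion

**Proposition 2.** *Consider this instance with $\alpha_t=\alpha$ and the printed constants.*

*(a) Fix any $K,E,T,\alpha,\kappa,L$ with $LA_0>1$. For a suitable $\theta_0$, (P) fails for all sufficiently small $h$.*

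*(b) Let $L=1$, $K\ge2$, $E\ge2$ and $T\ge10$. Use the schedule prescribed in [S], namely $\eta_j=\beta_{t,i,j}=1/(E^2T)$ and $1-\alpha=1/(KET)$. Start at $\theta_0=2+(T+1)/E$. Then the left side of (P) equals $1$, while its right side is at most*

$$\frac1{E^2}+\frac{13}{ET}\le0.9 .$$

*The bounds in Theorems 2 and 3 of [S] fail on the same run.*

Since $\delta=0$, no choice of the constant in $\mathcal O(\delta)$ repairs the statement. The other forms of the server update in the appendix of [S] do not repair it either (Appendix A.6).

### 5.2 Where the original proof fails

- In (A41), an average of $K$ gradients of norm at most $g_M$ is bounded by $g_M/K$.
- From (A42) to (A43), only the left side is multiplied by $K$.
- The last display in the proof of Theorem 2 involves $\eta_{\rm eff}=h/(1-\alpha)$ and $T$. The statement has $A_0$ in place of $\eta_{\rm eff}$ and no $T$. Theorem 1 further omits the term $B^2$ of (A46).

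### 5.3 Ablation of the terms

Both examples use $\alpha=\kappa=0$, $h=T^{-1/2}$, $g_M=L_\theta=1$, $L_s=0$ and $\delta=\zeta=0$. The clients share the server's loss.

**Removing (V).** Take $f=H(\theta)$, $L_\epsilon=0$, $\theta_0=2$ and $\epsilon_t=\epsilon'_t=h/2$. The errors cancel the gradient step, so $\theta_t=2$ and $\nabla_t=1$ for all $t$. Here $B=2$ and $b=1$, and (2) reads $1\le7/\sqrt T+1$. The coefficient $1$ of $b^2$ is therefore optimal.

**Removing (II).** Take $f(\theta,s)=H(\theta-s+2)$, $L_\epsilon=1$ and exact pools. Each round moves $\theta$ by $-h$, and again $\nabla_t=1$. The terms other than (II) sum to $4/\sqrt T$, so (II) cannot be dropped.

## 6 Conclusion

The printed convergence theorem for UAsyncFL is false in general. Its inequality holds for all client step sizes exactly when $L_\theta A_0\le1$, and then it already holds at initialization. After correcting the constants and adding a necessary bias floor, a bound whose optimization term decays as $1/T$ follows from two uses of the descent inequality.

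# Appendix

## A Mathematical Analysis

Sections A.1 and A.2 contain the entire proof of Theorem 1.

### A.1 The server's first difference

The following lemma replaces Lemmas 2 and 3 of [S].

**Lemma 1.** *For $0\le t<T$,*

$$\Delta\theta_{t+1}-\alpha_t\Delta\theta_t=-(1+\alpha_t)(h g_t+r_t),\qquad\text{where }\ \|r_t\|\le\omega+\kappa\|\Delta\theta_t\|. \tag{3}$$

*Consequently, $\|\Delta\theta_t\|\le AB$ for $0\le t\le T$, with $A,B$ as in (1).*

*Proof.* Summing the client steps gives $c_t=\theta_t+\epsilon_t+\epsilon'_t-hg_t-u_t$, where

$$u_t=\mathbb E_{\mathbb P}\Big[\sum_j\beta_{t,i,j}J_{t,i,j}\Delta s_t\Big],\qquad\|u_t\|\le\kappa(\|\Delta\theta_t\|+\delta).$$

Substituting into $\theta_{t+1}=(1+\alpha_t)c_t-\alpha_t(\theta_{t-1}+\epsilon_{t-1})$ gives (3) with

$$r_t=u_t-\epsilon'_t-\frac{\epsilon_t+\alpha_t\Delta\epsilon_t}{1+\alpha_t}.$$

Hence $\|\Delta\theta_{t+1}\|\le q\|\Delta\theta_t\|+(1+\alpha)(hg_M+\omega)$. Iterating from $\Delta\theta_0=0$ proves the last claim. ∎

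### A.2 Minimum gradient value: proof of Theorem 1

Let $m$ be the left side of (2), and put

$$R=\tfrac{L_\theta}{2}(AB)^2+L_\epsilon(AB+\delta)+\tfrac{L_s}{2}(AB+\delta)^2,\qquad \lambda=\tfrac h2(m-b^2)-R .$$

Since $2R/h=\text{(II)}+\text{(III)}+\text{(IV)}$, inequality (2) says that $T\lambda\le F$. We may therefore assume $\lambda>0$.

By Lemma 1, each step of $\theta$ has norm at most $AB$, and each step of $s$ has norm at most $AB+\delta$. For $0\le t<T$, apply Assumption 2 at $(\theta_t,s_{t-1})$, once forward and once backward:

$$f_{t+1}-f_t\le\langle\nabla_t,\Delta\theta_{t+1}\rangle+R,\qquad f_{t-1}-f_t\le-\langle\nabla_t,\Delta\theta_t\rangle+R .$$

As $\|\nabla_t\|\le g_M+\zeta$, the first inequality bounds every $f_t$ above, so all expectations below are finite. Add $\alpha_t$ times the second inequality to the first and use (3):

$$f_t-f_{t+1}\ge\alpha_t(f_{t-1}-f_t)+(1+\alpha_t)\big(\langle\nabla_t,hg_t+r_t\rangle-R\big).$$

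Lemma 1 gives $\|r_t\|\le h(b-\zeta)$. With Assumption 1 and $bx\le(x^2+b^2)/2$, this yields

$$\mathbb E\langle\nabla_t,hg_t+r_t\rangle\ge h\,\mathbb E\big[\|\nabla_t\|^2-b\|\nabla_t\|\big]\ge\tfrac h2(m-b^2).$$

The expected decreases $p_t=\mathbb E[f_{t-1}-f_t]$ thus satisfy

$$p_0=0,\qquad p_{t+1}\ge\alpha_tp_t+(1+\alpha_t)\lambda. \tag{4}$$

By induction, $p_t\ge\lambda$ for $1\le t\le T$. Therefore $T\lambda\le\sum_{t=1}^Tp_t=f_0-\mathbb Ef_T\le F$. ∎

### A.3 The printed inequality: proof of Proposition 1

Assumption 2 with $\theta'=\theta_0-\nabla_0/L_\theta$ and $s'=s=s_0$ gives the standard bound $\|\nabla_0\|^2\le2L_\theta F$. If $L_\theta A\le1$, this is at most $2F/A$. If instead $\|\nabla_0\|\le2\sqrt2B$, the arithmetic-geometric mean inequality gives

$$\frac{2F}A+2L_\theta AB^2\ge4B\sqrt{L_\theta F}\ge2\sqrt2\,B\|\nabla_0\|\ge\|\nabla_0\|^2 .$$

For the constants (1) with $\zeta=0$, we have $\|\nabla_0\|\le g_M\le B$. ∎

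### A.4 Convergence rate: proof of Corollary 1

Take $L_\theta=L$, $L_\epsilon=L_s=0$, $\delta=2e$ and $\kappa=\rho_{\max}h$. For large $T$ we have $q\le(1+\alpha)/2<1$, so $\omega=\mathcal O(e)$ and $B=\mathcal O(1+e/h)$.

Lemma 1 does not use $\zeta$. It places every local iterate of round $t$ within

$$e+hg_M+\kappa(hB+\delta)=\mathcal O(e+h)$$

of $\theta_t$. Smoothness and unbiasedness then give Assumption 1 with $\zeta=\mathcal O(e+h)$. Thus $b=\mathcal O(h+e/h)$, and the right side of (2) is $\mathcal O\big(1/(hT)+h+e^2/h^2\big)$. Substitute $h=T^{-1/2}$. ∎

### A.5 Counterexamples: proof of Proposition 2

**(a)** Choose $1<\theta_0<(1+LA_0)/2$, so that $2F/A_0=L(2\theta_0-1)/A_0<L^2$. Since $\omega=0$, Lemma 1 places all server and local iterates within $\mathcal O(h)$ of $\theta_0$. For small $h$ they all exceed $1$, so the left side of (P) is $L^2$. Meanwhile $B_0=hL/K\to0$, so the right side tends to $2F/A_0<L^2$.

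**(b)** The schedule gives

$$h=\frac1{ET},\qquad\kappa=\frac1{2ET},\qquad A_0=2ET,\qquad B_0=\frac1{KET},\qquad F=\frac32+\frac{T+1}E .$$

Here $r_t=0$, so (3) gives $|\Delta\theta_{t+1}|\le|\Delta\theta_t|+2h$. Hence $|\theta_t-\theta_0|\le hT(T+1)=(T+1)/E$ for $t\le T$. Server iterates are therefore at least $2$, and local iterates are at least $2-h>1$. Every gradient equals $1$.

Even with the additional term $B_0^2$ of [S, Thm. 2], the right side of (P) is at most

$$\frac{3}{2ET}+\frac{T+1}{E^2T}+\frac2{KET}+\frac8{K^2ET}+\frac1{(KET)^2}\le\frac1{E^2}+\frac{13}{ET}.$$

In the notation of [S, Thm. 3], this run has $\tau_{\max}=\gamma=\sigma_e=0$. That theorem's well-posedness condition holds, and its bound reduces to $2F/(KT)\le(T+4)/(KT)\le0.7$. ∎

### A.6 Discussion of the bound

**Other forms of the server update.** The appendix of [S] also uses $c_t-c_{t-1}$ and $c_t-s_t$ as the momentum direction. Take $c_{-1}=\theta_0$. While all gradients equal $1$, both variants satisfy $|\Delta\theta_{t+1}|\le|\Delta\theta_t|+2h$. By induction, Proposition 2(b) holds for them unchanged.

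One might instead take the recursion (A29) of [S] as the algorithm. On the same instance and schedule, it reads $\theta_{t+1}=\theta_t-Kg_t$. For $K\ge4$ and $\theta_0=K/2$, the iterates alternate between $\pm K/2$. The left side of (P) is $1$, and the right side is at most $(K/2+10)/(ET)$, which is below $1$ for large $T$.

**Constant momentum.** If $\alpha_t=\alpha<1$, solving (4) shows that $T$ in term (I) may be replaced by the larger quantity $\frac{1+\alpha}{1-\alpha}\sum_{t=1}^T(1-\alpha^t)$.

**Size of the pool errors.** Theorem 1 of [S] ends by asserting that its schedule drives the pool errors to zero. We do not prove this. It does not follow from the three assumptions named in that theorem, which allow a constant nonzero error under any schedule. Our bounds take $e$ and $\delta$ as given. Corollary 1 yields convergence when $e=o(h)$, and Section 5.3 shows that errors of order $h$ can prevent it.
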